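\documentclass[11pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\fun}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sc}{\bar{S}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\xg}{\widehat{x}}
\newcommand{\ms}{m_{\star}}
\newcommand{\si}{\mathrm{sign}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Sparse learning with box-constrained concave regularization:\\
the sharp threshold for spurious local minima\\ under Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave penalties select variables under weaker conditions than Lasso, but they may create spurious local minima. We determine when this happens for least squares with the minimax concave penalty on the box $[-1,1]^n$, an estimator known as MCPS$^2$. We consider $m$ Gaussian measurements $y$ of a $k$-sparse vector with energy of order $k$, where $n/k$ is large. The regularization weight $\lambda<1$ is bounded away from $1$, and the noise has norm $O(\lambda\sqrt{k})$. We prove that the landscape has a sharp transition at
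\[
m\approx\left(\frac{2592}{\pi}\,\frac{n^2\|y\|_2^2}{\log^4(n/k)}\right)^{1/3}.
\]
With high probability, above this value the global minimizer is the only stationary point. Below it, and down to $m=\max\{k,\log^3(n/k)\}$, there are exponentially many local minimizers far from the signal. The threshold does not depend on $\lambda$. It is also the same for every Lipschitz penalty slope that vanishes linearly at the edge of the box, including that of SCAD, when the weight is below the corresponding curvature limit.
\end{abstract}

\section{Introduction}\label{sec:in}
A basic task in sparse learning is to find the $k$ non-zero components of a vector in $\R^n$ from $m<n$ noisy linear measurements. Lasso \cite{tib96} does this by convex optimization. However, it shrinks the large coefficients, and for this reason it selects the right variables only under an irrepresentable condition, see \cite{zha06,wai09}. Concave penalties, such as SCAD \cite{fan01} and the minimax concave penalty (MCP, \cite{zha10}), remove the shrinkage because their slope decreases to zero. The resulting problems are non-convex and are solved in practice by local methods. One would then like to know how many measurements guarantee that a local method cannot stop at a wrong point.

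The available theory describes a part of the landscape. Zhang and Zhang \cite{zz12} give conditions under which the global minimizer is the only \emph{sparse} local solution; see also \cite{ols17}. Loh and Wainwright \cite{loh15,loh17} control all the stationary points, and prove their uniqueness, after adding a constraint $\|x\|_1\le R$ whose radius is matched to the signal and to the sample size. Other works analyse the local solutions reached from a good initial point, see \cite{fan14,fen19}, or use the replica method, see \cite{sak21}. Some restriction is unavoidable, since on the whole of $\R^n$ the MCP and SCAD costs have local minimizers far out along the kernel of a Gaussian measurement matrix whenever $m<n$.

Cerone, Fosson, Regruto, and Salam \cite{cer25} consider a much weaker restriction. Their estimator, MCPS$^2$, only bounds the magnitude of each component, and it places the zero of the MCP slope exactly at this bound. They give a relaxed irrepresentable condition for a local minimizer with the right support, and sufficient conditions for its global optimality. They leave open which other local minimizers exist and how an algorithm should be initialized. The results recalled above do not settle this, because the box contains dense vectors with $\ell_1$-norm up to $n$.

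In this paper, we find the number of Gaussian measurements at which MCPS$^2$ loses its spurious local minima, including the leading constant. We assume that $n/k$ is large, that the signal has energy of order $k$, that the weight $\lambda$ stays below the curvature limit, and that the noise has norm $O(\lambda\sqrt k)$. Let $Y^2=\E\|y\|_2^2$ and
\begin{equation}\label{mstar}
\ms:=\left(\frac{2592}{\pi}\,\frac{n^2Y^2}{\log^4(n/k)}\right)^{1/3}\asymp\frac{k^{1/3}n^{2/3}}{\log^{4/3}(n/k)}.
\end{equation}
For any fixed $\delta\in(0,1/2)$, the following holds with high probability. If $m\ge(1+\delta)\ms$, there is exactly one stationary point (Theorem~\ref{theo1}). If $\max\{k,\log^3(n/k)\}\le m\le(1-\delta)\ms$, there are at least $e^m$ local minimizers far from the signal (Theorem~\ref{theo2}). Thus the box alone removes all spurious minima while $m$ is still a small fraction of $n$. On the other hand, it does so only well beyond the usual scale $k\log(n/k)$, however small $\lambda$ is. The same constant holds for a whole class of penalties.

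A transition from many critical points to a trivial landscape is called topological trivialization. For smooth random functions it is usually studied through the Kac--Rice formula for the expected number of critical points, see \cite{fyo14,mon26}. Our cost is non-smooth, and we prove both sides of the transition with high probability. The difficult side is existence, because a spurious minimizer must satisfy fine conditions on the rows and on the columns of the matrix at the same time. We use two known ideas: the amplification of a second moment bound by concentration, due to Frieze \cite{fri90}, and the comparison with a planted model, as in Achlioptas and Coja-Oghlan \cite{ach08}. We combine them with a multiscale lemma on Gaussian images of separated sets.

Sec.~\ref{sec:ps} fixes the model and recalls the probabilistic tools. Sec.~\ref{sec:bac} deals with the sparse stationary points. Sec.~\ref{sec:ta} contains the two theorems and their proofs. Sec.~\ref{sec:alg} describes the consequences for algorithms, and Sec.~\ref{sec:con} concludes.

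\section{Problem statement and background}\label{sec:ps}
We observe
\[
y=A\xtrue+\eta,
\]
where $A\in\R^{m,n}$ has independent $\mathcal N(0,1/m)$ entries, while $\xtrue$ and $\eta$ are deterministic. Random signals and noise that are independent of $A$ are covered by conditioning. The support of $\xtrue$ is $S$, its complement is $\Sc$, and $1\le k=|S|\le m\le n$. We write $A_i$ for a column of $A$ and $A_T$ for the submatrix with columns in $T$. For a unit vector $v$, we set $\Pi_v=I-vv^\top$.

The estimator is defined by
\begin{equation}\label{problem}
\min_{x\in[-1,1]^n}\fun(x):=\frac12\|y-Ax\|_2^2+\lambda r(x),\qquad r(x):=\sum_{i=1}^n\int_0^{|x_i|}w(a)\,da.
\end{equation}
MCPS$^2$ corresponds to $w(a)=1-a$. The box $[-d,d]^n$ of \cite{cer25} reduces to $d=1$ by dividing $x$, $y$, and $\eta$ by $d$, which leaves $\lambda$ unchanged.

We fix $K\ge2$ and $\delta\in(0,1/2)$. The following assumptions are in force throughout.

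\begin{assumption}\label{ass:pen}
The slope $w:[0,1]\to[0,1]$ is non-increasing and $b$-Lipschitz, with $1\le b\le K$, $w(0)=1$, and $w(a)\ge(1-a)/K$. Moreover, $0<\lambda b\le1-1/K$.
\end{assumption}

\begin{assumption}\label{ass:sig}
$\xtrue\in[-1,1]^n$, $\|\xtrue\|_2^2\ge k/K$, and $\|\eta\|_2\le K\lambda\sqrt k$.
\end{assumption}

We set $\kappa:=w(1)$. The main case is $\kappa=0$, which includes MCPS$^2$ and the SCAD slope $w(a)=\min\{1,b(1-a)\}$. Without noise, $\lambda$ may be arbitrarily small. With $\lambda$ of order one, the noise may be as large as the signal. We use the notation
\[
\ell:=\log(n/k),\qquad Y^2:=\|\xtrue\|_2^2+\|\eta\|_2^2\asymp k,\qquad c_0:=\sqrt{2/\pi},
\]
so that \eqref{mstar} reads
\begin{equation}\label{mstar2}
\ms^{3/2}\,\ell^2=36\,c_0\,nY.
\end{equation}
Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $K$ and $\delta$ and may change from line to line. \emph{We always assume that $n/k$ exceeds such a constant.} The notation $o(\cdot)$ refers to $\ell\to\infty$, uniformly in the other parameters.

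The function $\Phi(x)=r(x)+\frac b2\|x\|_2^2$, extended by $+\infty$ outside the box, is convex. Therefore every local minimizer of \eqref{problem} is stationary in the following sense.

\begin{definition}\label{def:st}{\bf Stationary point.}
For $x\in[-1,1]^n$, let $u=(y-Ax)/\lambda$ and $g=A^\top u$. We call $x$ stationary if $g+bx\in\partial\Phi(x)$, that is,
\[
|g_i|\le1\ \text{ if }x_i=0,\qquad g_i=\si(x_i)w(|x_i|)\ \text{ if }0<|x_i|<1,\qquad x_ig_i\ge\kappa\ \text{ if }|x_i|=1.
\]
\end{definition}

The next lemma collects standard properties of Gaussian matrices.

\begin{lemma}\label{lem:rip}
Let $m\ge C\ell$. There is $\nu=C\sqrt{\ell/m}$ such that, with probability at least $1-Ce^{-cm}$, we have $|\,\|y\|_2-Y|\le\delta Y/20$ and, for all $h\in\R^n$,
\begin{align}
\|Ah\|_2&\le2\|h\|_2+\nu\|h\|_1,\label{up}\\
\|h\|_2^2&\le(1+1/K)\|Ah\|_2^2+\nu^2\|h\|_1^2.\label{low}
\end{align}
Moreover, \eqref{up} implies that, for $a>0$,
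\begin{equation}\label{large}
|\{i:|A_i^\top u|\ge a\}|\le16\|u\|_2^2/a^2\qquad\text{whenever }\nu\|u\|_2\le a/2.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $y$ is the concentration of a Gaussian norm. Fix a small $\vartheta>0$. By the restricted isometry property \cite[Theorem 9.2]{fou13}, with the stated probability $A$ preserves the norms of all $j$-sparse vectors up to a factor $1\pm\vartheta$, where $j=\lfloor cm/\ell\rfloor\ge1$. Split $h$ into blocks of $j$ entries in decreasing order of magnitude. The $\ell_2$-norms of the blocks after the first sum to at most $\|h\|_1/\sqrt j$. Hence $|\,\|Ah\|_2-\|h\|_2|\le\vartheta\|h\|_2+2\|h\|_1/\sqrt j$, which gives \eqref{up} and \eqref{low}. If $J$ is the set in \eqref{large}, then \eqref{up}, applied to a sign vector on $J$, gives $a|J|\le\|u\|_2(2\sqrt{|J|}+\nu|J|)$. This proves \eqref{large}.
\end{proof}

We also use two concentration inequalities. The first is Gaussian concentration in the form of \cite{mau91}: for any measurable set $\mathcal A$ of matrices and the Frobenius distance,
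\begin{equation}\label{gauss}
\Prob(A\in\mathcal A)\,\Prob(\mathrm{dist}(A,\mathcal A)\ge a)\le e^{-ma^2/4}.
\end{equation}
The second is Talagrand's convex distance inequality \cite[Theorem 4.1.1]{tal95}, for a matrix with independent columns. Let $\mathcal A$ and $\mathcal E$ be events. Suppose that each matrix in $\mathcal E$ admits non-negative column weights, of $\ell_2$-norm at most $1$, such that every matrix in $\mathcal A$ differs from it on columns of total weight at least $a$. Then
\begin{equation}\label{tal}
\Prob(\mathcal A)\,\Prob(\mathcal E)\le e^{-a^2/4}.
\end{equation}

\section{Sparse stationary points}\label{sec:bac}
As a preparation, we show that a spurious stationary point must be dense. We begin with an identity that holds on the whole box.

\begin{lemma}\label{lem:id}
If $x$ is stationary, then $x_ig_i\ge|x_i|w(|x_i|)\ge0$ for all $i$, and
\begin{equation}\label{identity}
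\sum_ix_ig_i+\lambda\|u\|_2^2=u^\top y,\qquad\sum_i|x_i|\,w(|x_i|)\le Ck.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is read from Definition~\ref{def:st}, and the identity follows from $y=Ax+\lambda u$. With $h=x-\xtrue$, the identity becomes
\begin{equation}\label{identity2}
g^\top h+\lambda\|u\|_2^2=u^\top\eta.
\end{equation}
For $i\in S$ we have $g_ih_i\ge-|h_i|$. This is clear if $|g_i|\le1$; otherwise $x_i=\si(g_i)$ and $g_ih_i\ge0$. Hence $\sum_{i\in\Sc}x_ig_i\le2k+\|\eta\|_2^2/(4\lambda)\le Ck$. The indices in $S$ add at most $k$ to the last sum in \eqref{identity}.
\end{proof}

The following proposition adapts the arguments of \cite{zz12,loh17} to the box.

\begin{proposition}\label{prop1}
There is a constant $c_1>0$ such that, if $m\ge Ck\ell$ and \eqref{up}--\eqref{low} hold, then exactly one stationary point satisfies $\|x\|_1\le c_1m/\ell$. It is the unique global minimizer $\xg$, and $\|\xg-\xtrue\|_2\le C\lambda\sqrt k$.
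\end{proposition}
\begin{proof}
On the box we have
\begin{equation}\label{level}
\fun(x)\ge\lambda\|x\|_1/(2K),\qquad\text{while}\qquad\fun(\xtrue)\le C\lambda k.
\end{equation}
Thus every global minimizer satisfies the $\ell_1$ bound.

Let $x$ be any stationary point with $\|x\|_1\le c_1m/\ell$, and let $h=x-\xtrue$. We have $g_ih_i\ge|h_i|-bh_i^2$ on $\Sc$ and $g_ih_i\ge-|h_i|$ on $S$. Then \eqref{identity2} gives
\[
\lambda\|u\|_2^2+\|h\|_1\le\|u\|_2\|\eta\|_2+2\sqrt k\|h\|_2+b\|h\|_2^2.
\]
For $c_1$ small and $m/(k\ell)$ large, both $b\nu^2\|h\|_1$ and $2\sqrt k\,\nu$ are at most $1/4$. Also $\|Ah\|_2\le\lambda U$, where $U=\|u\|_2+K\sqrt k$. By \eqref{low},
\[
\|u\|_2^2+\frac{\|h\|_1}{2\lambda}\le(K+4)\sqrt k\,U+(1-K^{-2})U^2.
\]
Therefore $\|u\|_2\le C\sqrt k$, $\|h\|_1\le C\lambda k$, and $\|h\|_2\le C\lambda\sqrt k$. An entry with $0<|x_i|\le1/2$ has $|g_i|\ge1/(2K)$. By \eqref{large}, $x$ has at most $2c_1m/\ell+Ck$ non-zero entries.

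Now let $h$ be the difference of two vectors with this sparsity. For $c_1$ small and $m/(k\ell)$ large, \eqref{low} gives
\begin{equation}\label{sparse}
\Big(1-\frac1{2K^2}\Big)\|h\|_2^2\le\Big(1+\frac1K\Big)\|Ah\|_2^2,\quad\text{hence}\quad\lambda b\|h\|_2^2\le\Big(1-\frac1{2K^2}\Big)\|Ah\|_2^2.
\end{equation}
If both vectors are stationary, the monotonicity of $\partial\Phi$ gives $\|Ah\|_2^2\le\lambda b\|h\|_2^2$. Thus $h=0$.
\end{proof}

In particular, in this regime at most one local minimizer is $k$-sparse, as the experiments of \cite{cer25} suggested.

\section{Sharp threshold for MCPS$^2$}\label{sec:ta}
We first explain informally where \eqref{mstar} comes from. By Lemma~\ref{lem:id}, a dense stationary point is close to some $s\in\{0,\pm1\}^n$. The columns used by $s$ must have small inner products, with prescribed signs, with the direction $v$ of the residual. For a given $v$, the expected number of such $s$ is about $\exp(2\sqrt{c_0n\sqrt m\,Y})$. There are about $(m/k)^{m/2}$ distinguishable directions, and each pair $(v,s)$ fits the data with probability about $(k/m)^m$. The product of these three factors crosses $1$ at $m\approx\ms$. We now turn to the proofs.

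\subsection{Unique stationary point}\label{sec:ta1}

\begin{theorem}\label{theo1}
Let Assumptions~\ref{ass:pen} and~\ref{ass:sig} hold, with $n/k\ge C$. If $m\ge(1+\delta)\ms$, then, with probability at least $1-Ce^{-cm}$, the global minimizer $\xg$ is the only stationary point of $\fun$ on $[-1,1]^n$.
\end{theorem}
\begin{proof}
Here $\log(m/k)\ge(2/3-o(1))\ell$, so $m/k$ exceeds any fixed power of $\ell$. We work on the event of Lemma~\ref{lem:rip}. By Proposition~\ref{prop1}, it suffices to exclude a stationary point $x$ with $\|x\|_1>c_1m/\ell$. If such a point has $u=0$, then $x\in\{0,\pm1\}^n\setminus\{\xtrue\}$ and $A(x-\xtrue)=\eta$. This has probability zero, so we assume $u\ne0$.

\emph{Rounding the point.} Let $T=\{i:|x_i|\ge1-1/\ell\}$. Let $s_i=\si(x_i)$ on $T$ and $s_i=0$ elsewhere. For every $i$,
\[
|x_i-s_i|\le\ell\,|x_i|(1-|x_i|)\le K\ell\,|x_i|w(|x_i|).
\]
By \eqref{identity}, the vector $\xi=x-s-\xtrue$ satisfies $\|\xi\|_1\le R:=Ck\ell$. It follows that $|T|\ge c_1m/(2\ell)$. We also note that $A(s+\xi)-\eta=-\lambda u$.

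Let $j=\lceil m/\ell\rceil$, and obtain $\xi'$ by rounding the entries of $\xi$ toward zero to multiples of $R/j$. Since $j\ge k$, there are at most $\binom{2n+j}{j}\le e^{Cm}$ possible vectors $\xi'$. We have $\|\xi-\xi'\|_1\le R$ and $\|\xi-\xi'\|_2\le R/\sqrt j$. Hence $\|A(\xi-\xi')\|_2\le Ck\ell^{3/2}/\sqrt m$ by \eqref{up}.

\emph{Rounding the residual.} Let $v_0=u/\|u\|_2$. By Lemma~\ref{lem:id}, $\lambda\|u\|_2\le\|y\|_2$ and
\[
s_iA_i^\top v_0\ge0\ \ (i\in T),\qquad\sqrt m\sum_{i\in T}s_iA_i^\top v_0\le\frac{\sqrt m\,\|y\|_2}{1-1/\ell}\le B:=(1+\delta/10)\sqrt m\,Y.
\]
Let $\varepsilon=\ell^{-3}\sqrt{k/m}$. Choose $v$ within distance $\varepsilon$ of $v_0$ in a fixed net of the unit sphere with at most $(3/\varepsilon)^m$ points. By \eqref{up} and duality,
\[
\sqrt m\,\|A_T^\top(v-v_0)\|_1\le\varepsilon\sqrt m\,(2\sqrt{|T|}+\nu|T|)\le C\varepsilon\sqrt\ell\,|T|.
\]
The function $\psi(a)=\max\{a,-\ell a\}$ is $\ell$-Lipschitz, and $\|\Pi_v\lambda u\|_2\le\varepsilon\|y\|_2$. Thus the triple $(v,s,\xi')$ satisfies
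\begin{align}
\sum_{i\in T}\psi(\sqrt m\,s_iA_i^\top v)&\le B+C\varepsilon\ell^{3/2}|T|,\label{ev1}\\
\|\Pi_v(A(s+\xi')-\eta)\|_2&\le Ck\ell^{3/2}/\sqrt m.\label{ev2}
\end{align}

\emph{Counting.} For a fixed triple, the events \eqref{ev1} and \eqref{ev2} are independent, because $A^\top v$ and $\Pi_vA$ are. Since $\|s+\xi'\|_2^2\ge|T|-2R\ge cm/\ell$, bounding the Gaussian density by its maximum shows that \eqref{ev2} has probability at most $(Ck\ell^2/m)^{m-1}$.

For \eqref{ev1}, let $\beta=\sqrt{c_0n/B}$. By \eqref{mstar2},
\[
\beta B=\sqrt{c_0nB}=(1+\delta/10)^{1/2}\Big(\frac{\ms}{m}\Big)^{3/4}\frac{m\ell}{6}\le\Big(1-\frac\delta4\Big)\frac{m\ell}6.
\]
In particular $\beta\varepsilon\ell^{3/2}=o(1)$. A standard Gaussian $Z$ satisfies $\E e^{-\beta\psi(Z)}\le(1+1/\ell)c_0/(2\beta)$. By Markov's inequality, the probabilities of \eqref{ev1}, summed over all $s\in\{0,\pm1\}^n$, total at most
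\[
e^{\beta B}\big(1+(1+o(1))c_0/\beta\big)^n\le\exp\big((2+o(1))\beta B\big).
\]
The logarithm of the union bound over all triples is therefore at most
\[
m\log\frac3\varepsilon+Cm+(2+o(1))\beta B-(m-1)\log\frac{m}{Ck\ell^2}
\le\Big(1-\frac\delta4\Big)\frac{m\ell}3-\frac m2\log\frac mk+o(m\ell).
\]
The right-hand side is at most $-(\delta/12-o(1))m\ell$.
\end{proof}

\subsection{Two auxiliary results}\label{sec:ta2}
The first lemma finds a local minimizer near a point that is approximately stationary with a margin.

\begin{lemma}\label{lem:trap}
There is $c_2=c_2(K)>0$ with the following property. Let \eqref{low} hold, let $x^0\in[-1,1]^n$, and let $u=(y-Ax^0)/\lambda$. Suppose that $\bar g\in\R^n$ and $\gamma\in(0,1/2]$ satisfy:
\begin{itemize}
\item[C1.] $|\bar g_i|\le1/2$ if $x_i^0=0$, and $\si(x_i^0)\bar g_i\ge w(|x_i^0|)+\gamma$ otherwise;
\item[C2.] $\sum_{i:x_i^0\ne0}|\bar g_i|(1-|x_i^0|)\le c_2\gamma^2/\nu^2$;
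\item[C3.] $|(A^\top u-\bar g)^\top h|\le c_2\gamma(\|h\|_2/\nu+\|h\|_1)$ for all $h\in\R^n$.
\end{itemize}
Then \eqref{problem} has a local minimizer $x$ with $\|x-x^0\|_1\le\gamma/\nu^2$.
\end{lemma}
\begin{proof}
Let $x^0+h$ lie in the box, and consider the $i$-th term of $r(x^0+h)-r(x^0)-\bar g^\top h$. If $x_i^0=0$, it is at least $|h_i|/2-bh_i^2/2$. Otherwise, by the convexity of $\Phi$, it is at least
\[
-\big(|\bar g_i|-w(|x_i^0|)\big)\si(x_i^0)h_i-bh_i^2/2,
\]
and the box constraint gives $-\si(x_i^0)h_i\ge|h_i|-2(1-|x_i^0|)$. By C1 and C2,
\[
r(x^0+h)-r(x^0)-\bar g^\top h\ge\gamma\|h\|_1-\frac b2\|h\|_2^2-2c_2\gamma^2/\nu^2.
\]
By \eqref{low} and $1/\lambda\ge b/(1-1/K)$,
\[
\frac1{2\lambda}\|Ah\|_2^2\ge\Big(\frac b2+\frac1{2K^2}\Big)\|h\|_2^2-K\nu^2\|h\|_1^2.
\]
We add these bounds and use C3, together with $c_2\gamma\|h\|_2/\nu\le\|h\|_2^2/(2K^2)+K^2c_2^2\gamma^2/\nu^2$. This gives
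\[
\frac{\fun(x^0+h)-\fun(x^0)}\lambda\ge(1-c_2)\gamma\|h\|_1-K\nu^2\|h\|_1^2-(2c_2+K^2c_2^2)\frac{\gamma^2}{\nu^2}.
\]
For small $c_2$, the right-hand side is positive when $\|h\|_1=\gamma/(2K\nu^2)$. Minimize $\fun$ over the intersection of the box with the $\ell_1$-ball of this radius around $x^0$. The minimum is attained in the open ball, so it is a local minimum of \eqref{problem}.
\end{proof}

The second lemma concerns the images under $A$ of many separated vectors. A single image falls within $\varepsilon$ of a given target with probability about $\varepsilon^m$. We show that nearly this fraction of the vectors hit their targets with high probability, for arbitrary bounded targets. One direction can be made much more accurate at little extra cost. The Gaussian reweighting in the proof is in the spirit of Eldan's decompositions of measures \cite{eld20}.

\begin{lemma}\label{lem:hit}
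For $\alpha\in(0,1)$ and $M\ge1$ there are $c,C>0$, depending only on $\alpha$ and $M$, with the following property. Let $(s_a)_{a\in I}$ be vectors in the Euclidean unit ball of $\R^n$ with mutual distances at least $1/M$. Let $\omega_a,v_a\in\R^m$ satisfy $\|\omega_a\|_2\le M$ and $\|v_a\|_2=1$. If $0<\varepsilon\le c$ and $|I|\ge\varepsilon^{-(1+\alpha)m}$, then, with probability at least $1-C\log(1/\varepsilon)e^{-cm}$, at least $\varepsilon^{(1+\alpha)m}|I|$ indices satisfy
\[
\|As_a-\omega_a\|_2\le\varepsilon,\qquad|v_a^\top(As_a-\omega_a)|\le\varepsilon^2.
\]
\end{lemma}
\begin{proof}
The constants $C_1,\dots,C_4$ below depend only on $M$. By enlarging $C$, we may assume $m\ge8/\alpha$. Let $\theta\in(0,1/6)$ be a small constant, let $D=m\theta^{-3}$, and define, for $I'\subset I$,
\[
\Psi(I')=\max_{x\in\R^n}\sum_{a\in I'}e^{-D\|s_a-x\|_2^2},\qquad\text{so that}\qquad e^{-D}|I'|\le\Psi(I')\le|I'|.
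\]

\emph{One round.} Let $\Psi(I')\ge C_1$. Let $P_a$ be orthogonal projections of the same rank $p\in\{1,m\}$, and let $\|\omega_a'\|_2\le2M$. We claim that, with probability at least $1-33e^{-m\theta^2/2}$,
\begin{equation}\label{round}
\Psi\big(\{a\in I':\|P_a(As_a-\omega_a')\|_2\le3\theta,\ \|As_a\|_2\le C_1\}\big)\ge C_1^{-m}\theta^p\,\Psi(I').
\end{equation}

Let $\bar s$ attain the maximum in $\Psi(I')$, and define the probability $\mu(a)=e^{-D\|s_a-\bar s\|_2^2}/\Psi(I')$ on $I'$. Choose a unit vector $e_0$ with $\bar s\in\R e_0$, and let $s_a^\perp=\Pi_{e_0}s_a$. Comparing $\bar s$ with $\bar s+h/(2D)$ gives
\begin{equation}\label{subg}
\sum_{a\in I'}\mu(a)e^{h^\top s_a^\perp}\le e^{\|h\|_2^2/(4D)}\qquad\text{for all }h\perp e_0.
\end{equation}
By the separation, at most $4M+1$ indices have $\|s_a^\perp\|_2\le1/(4M)$. Since $\mu(a)\le1/C_1$, the set $I_0$ of the other indices has $\mu(I_0)\ge1/2$ for large $C_1$.

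We condition on $Ae_0$, whose norm is at most $2$ except with probability $e^{-m/2}$. For $a\in I_0$, let
\[
E_a=\{\|P_a(As_a-\omega_a')\|_2\le\theta,\ \|As_a-\omega_a'\|_2\le1\}.
\]
This event says that $Z_a=As_a^\perp/\|s_a^\perp\|_2\sim\mathcal N(0,I/m)$ lies in a certain subset of the ball of radius $C_2$ around the origin. The volume of this subset is at least $\theta^p$ times that of the unit ball. Hence $\Prob(E_a)\ge C_3^{-m}\theta^p$.

Let $q$ be the cosine of the angle between $s_a^\perp$ and $s_{a'}^\perp$. If $|q|\le1/2$, the joint density of $(Z_a,Z_{a'})$ divided by the product of its marginals is
\[
(1-q^2)^{-m/2}\exp\Big(m\,\frac{2q\,z^\top z'-q^2(\|z\|_2^2+\|z'\|_2^2)}{2(1-q^2)}\Big).
\]
For $\|z\|_2,\|z'\|_2\le C_2$, this is at most $e^{(1+2C_2^2)m|q|}$. If $|q|>1/2$, we simply use $\Prob(E_a\cap E_{a'})\le\Prob(E_a)$. Since $|q|\le16M^2|(s_a^\perp)^\top s_{a'}^\perp|$, in both cases
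\[
\frac{\Prob(E_a\cap E_{a'})}{\Prob(E_a)\Prob(E_{a'})}\le\exp\big(C_4m\log(1/\theta)\,|(s_a^\perp)^\top s_{a'}^\perp|\big).
\]
Let $X=\sum_{a\in I_0}\mu(a)1_{E_a}/\Prob(E_a)$. Then $\E X\ge1/2$ and, by \eqref{subg}, for small $\theta$,
\[
\E X^2\le2\exp\big(C_4^2m\theta^3\log^2(1/\theta)/4\big)\le2e^{m\theta^2/2}.
\]
The Paley--Zygmund inequality gives $\Prob(X\ge1/4)\ge e^{-m\theta^2/2}/32$. We apply \eqref{gauss} to the restriction of $A$ to $e_0^\perp$. Except with probability $32e^{-m\theta^2/2}$, the matrix $A$ is within distance $2\theta$ of a matrix $A'$ for which $X\ge1/4$. The indices for which $A'$ satisfies $E_a$ have $\mu$-mass at least $C_3^{-m}\theta^p/4$, and they belong to the set in \eqref{round}. Evaluating the sum that defines $\Psi$ at $\bar s$ proves \eqref{round}, for large $C_1$.

\emph{Iteration.} Let $j_0$ be the least integer with $(1+2C_1)(3\theta)^{j_0}\le\varepsilon$. We represent
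\[
A=\sum_{j=0}^{2j_0-1}\sigma_jA^{(j)},\qquad\sigma_j=\sigma_0(3\theta)^j,\qquad\sum_{j=0}^{2j_0-1}\sigma_j^2=1,
\]
with independent copies $A^{(j)}$ of $A$; note that $\sigma_0\in[1/2,1]$. In round $j$ we condition on the earlier matrices and apply \eqref{round} to $A^{(j)}$ and to the surviving indices. We take $P_a$ to be the identity for $j<j_0$ and $v_av_a^\top$ for $j\ge j_0$, and we use the targets
\[
\omega_a'=\sigma_j^{-1}P_a\Big(\omega_a-\sum_{i<j}\sigma_iA^{(i)}s_a\Big).
\]
Their norm is at most $2M$ for $j=0$ and at most $1$ afterwards. An index that survives all rounds satisfies
\[
\|As_a-\omega_a\|_2\le\sigma_{j_0}+C_1\sum_{j\ge j_0}\sigma_j\le\varepsilon,\qquad|v_a^\top(As_a-\omega_a)|\le(3\theta)^{2j_0}\le\varepsilon^2.
\]
During the process, $\Psi$ stays above $e^{-D}C_1^{-2j_0m}\theta^{j_0(m+1)}|I|$. If we choose first $\theta$ and then $c$ small enough, this quantity is at least $\varepsilon^{(1+\alpha/2)m}|I|\ge\varepsilon^{-\alpha m/2}\ge C_1$. Thus every round is admissible and enough indices survive. A union bound over the $2j_0$ rounds ends the proof.
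\end{proof}

\subsection{Spurious local minima}\label{sec:ta3}

\begin{theorem}\label{theo2}
Let Assumptions~\ref{ass:pen} and~\ref{ass:sig} hold, with $n/k\ge C$. Let $\kappa=0$, or more generally $\kappa\le k/(m\ell^{C})$. If
\[
\max\{k,\ell^3\}\le m\le(1-\delta)\ms,
\]
then, with probability at least $1-Ce^{-cm/\ell^2}$, problem \eqref{problem} has at least $e^m$ local minimizers that are not global. They are at mutual $\ell_1$-distance at least $m$, and each satisfies $\|x-\xtrue\|_2^2\ge m$.
\end{theorem}
\begin{proof}
We split the matrix into a main part and a small independent part. The main part provides many candidates that satisfy the sign conditions and fit the data roughly. The small part makes some of them fit the data accurately.

\medskip\noindent\emph{Step 0: parameters.}
Let $\alpha=\delta/100$ and $Q=10/\alpha$, and define
\[
\tau=\max\Big\{\frac{\ms\ell}{6c_0n},\ \ell^{-Q}\sqrt{\frac km}\Big\},\quad\Lambda=\log\frac1\tau,\quad t=\Big(1+\frac\delta4\Big)\frac{m\Lambda}2,\quad n_1=\Big\lceil\frac t{c_0\tau}\Big\rceil,\quad\sigma=\frac{\tau}{\ell^2}.
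\]
The first term in the maximum is $e^{-(1+o(1))\ell/3}$. Hence $Q\log\ell\le\Lambda\le(1+o(1))\ell/3$, and
\[
m\log\ell\le t\le(1+\delta/3)m\ell/6.
\]
Using \eqref{mstar2} and $m\le(1-\delta)\ms$, we obtain
\begin{equation}\label{budget}
\begin{split}
n_1&\le(1+\delta/3)(m/\ms)\,n+1\le n-k,\\
t\tau&\le\max\big\{(1+\delta/3)\sqrt{m/\ms},\,o(1)\big\}\sqrt m\,Y\le(1-\delta/6)\sqrt m\,Y.
\end{split}
\end{equation}
With the exponent $C=2Q+3$, the hypothesis on $\kappa$ gives $\kappa\le\sigma\tau/\ell$.

Choose a constant $H\ge2$ such that $\int_{1/H}^He^{-a}da$ and $\mu_H:=\int_{1/H}^Hae^{-a}da$ both exceed $1-\alpha$. Then choose a constant $0<\zeta\le\min\{\alpha,1/(4H)\}$ with $(4e/\zeta)^{3\zeta H}\le e^\alpha$, and set $t_0=(\mu_H-\zeta)t$.

Fix $N\subset\Sc$ with $|N|=n_1$. We represent $A$ through two independent copies $A^0$ and $A^1$:
\[
A_i=\sqrt{1-\sigma^2}\,A_i^0+\sigma A_i^1\ \ (i\in N),\qquad A_i=A_i^0\ \ (i\notin N).
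\]
We discard the event, of probability at most $Ce^{-cm}$, that the bound on $y$ in Lemma~\ref{lem:rip} fails or that one of $A$, $A^0$, $A^1$ violates \eqref{up}--\eqref{low}. The vector $y$ is independent of $A_N^0$ and $A^1$. The probabilities in Steps 1--3 refer to $A^0_N$, with $y$ fixed.

Choose a set $\V$ of $\lceil e^{(1-\alpha)m\Lambda}\rceil\le e^{2t}$ unit vectors, depending only on $y$, such that
\begin{equation}\label{net}
v^\top y=t_0\tau/\sqrt m,\qquad\|\Pi_vv'\|_2\ge\tau\ell^4\qquad(v,v'\in\V,\ v\ne v').
\end{equation}
This can be done greedily. By \eqref{budget}, the first condition defines a sphere of dimension $m-2$ and radius at least $c$. Each chosen vector excludes a fraction at most $(C\tau\ell^4)^{m-2}\le\frac12e^{-(1-\alpha)m\Lambda}$ of this sphere.

For $v\in\V$ and $i\in N$, let
\[
z_i^v=\frac{\sqrt m\,v^\top A_i^0}\tau,\qquad L_v=\{i\in N:1/H\le|z_i^v|\le H\},\qquad M_v=\Pi_v+\tau^{-1}vv^\top.
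\]
The density of $z_i^v$ is at most $c_0\tau/2$, and it is $(1+o(1))c_0\tau/2$ on $[-H,H]$. For $T\subset L_v$, let $s^{v,T}\in\R^n$ be equal to $\si(z_i^v)$ on $T$ and to zero elsewhere, and let $\Sigma_v(T)=\sum_{i\in T}|z_i^v|$.

\medskip\noindent\emph{Step 1: uniform bounds.}
We show that, except with probability $Ce^{-t}$, every $v\in\V$ satisfies $|L_v|\le12Ht$ and
\begin{equation}\label{cond}
\sqrt m\,\|(A_T^0)^\top M_vp\|_1\ge\frac t\ell\|p\|_2\qquad\text{for all }p\in\R^m\text{ and }T\subset L_v\text{ with }|T|\ge\frac t{4H}.
\end{equation}
The size $|L_v|$ is binomial with mean at most $2Ht$. By the Chernoff bound, it exceeds $12Ht$ with probability at most $2^{-12Ht}$. A union bound gives the first claim.

For \eqref{cond}, it suffices to take $|T|=j:=\lceil t/(4H)\rceil$. Fix $v$ and a unit vector $p$, and condition on $z^v$. For $i\in L_v$, the variables $\sqrt m(A_i^0)^\top M_vp$ are independent Gaussians with mean $(v^\top p)z_i^v$ and standard deviation $\|\Pi_vp\|_2$. One of these two parameters is at least $1/(2H)$ in magnitude. Hence each variable has magnitude at most $16H/\ell$ with probability at most $C/\ell$.

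If the left-hand side of \eqref{cond} is at most $2t/\ell$, then at least half of the $j$ variables are that small. For a fixed $T\subset N$, the probability that $T\subset L_v$ and that this happens is at most $(C\tau)^j\ell^{-j/2}$. We sum over $v$, over the at most $(C/\tau)^j$ sets $T$, and over an $\ell^{-2}$-net of vectors $p$. The total is at most $C^t\ell^{2m-j/2}\le e^{-t}$, since $m=o(t)$. By \eqref{up}, the left-hand side of \eqref{cond} is $Ct\sqrt\ell$-Lipschitz in $p$. So the bound $2t/\ell$ on the net gives \eqref{cond} for all $p$.

As a consequence,
\begin{equation}\label{disjoint}
|L_v\cap L_{v'}|<t/(4H)\qquad\text{for }v\ne v'.
\end{equation}
Otherwise, \eqref{cond} with $T=L_v\cap L_{v'}$ and $p=M_v^{-1}v'$, together with \eqref{net}, would give $12H^2t\tau\ge t\tau\ell^3$.

\medskip\noindent\emph{Step 2: the total weight of the directions.}
Let $f(z)=e^{-|z|}$ for $1/H\le|z|\le H$, and $f(z)=0$ otherwise. Let $\bar f=\E f(z_i^v)$ and
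\[
W_v=\prod_{i\in N}\frac{1+f(z_i^v)}{1+\bar f},\qquad W=\frac1{|\V|}\sum_{v\in\V}W_v.
\]
We claim that
\begin{equation}\label{weight}
\Prob\big(W\le e^{-m/\sqrt\ell}\big)\le Ce^{-cm/\ell^2}.
\end{equation}
We have $\E W=1$ and $\E W_vW_{v'}\le\exp\big(n_1\E f(z_i^v)f(z_i^{v'})\big)$. For $v=v'$, this is at most $e^{t/2+1}\le|\V|$. For $v\ne v'$, the joint density of $(z_i^v,z_i^{v'})$ is at most $\tau^2/\|\Pi_vv'\|_2\le\tau\ell^{-4}$, so the bound is at most $e^{Ct/\ell^4}$. Thus $\E W^2\le2e^{Cm/\ell^3}$. By the Paley--Zygmund inequality and Step 1, the event
\[
\mathcal E=\{W\ge1/2,\ |L_v|\le12Ht\text{ for all }v\}
\]
has probability at least $e^{-Cm/\ell^3}/16$.

For a matrix in $\mathcal E$, give column $i$ the weight $\pi_i=\sum_vW_vf(z_i^v)/\sum_vW_v$. Then $\|\pi\|_2^2\le\|\pi\|_1\le12Ht$. Changing the columns in a set $\mathcal D$ multiplies $W_v$ by at least $\exp(-\sum_{i\in\mathcal D}f(z_i^v))$. By Jensen's inequality, it multiplies $W$ by at least $\exp(-\sum_{i\in\mathcal D}\pi_i)$. To reach the event in \eqref{weight}, one must therefore change columns of total weight at least $m/(2\sqrt\ell)$. Now \eqref{tal} applies with $a^2=m^2/(48H\ell t)\ge cm/\ell^2$, and \eqref{weight} follows.

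\medskip\noindent\emph{Step 3: candidates that fit the data roughly.}
Call $v$ \emph{good} if there is a family $\mathcal T_v$ of at least $W_ve^{20\alpha m\Lambda}$ subsets of $L_v$ such that, for all $T\in\mathcal T_v$ and all other $T'\in\mathcal T_v$,
\begin{equation}\label{good}
|T|\ge\frac t{2H},\qquad|T\triangle T'|\ge\zeta t,\qquad\|y-A^0s^{v,T}\|_2\le\sigma\sqrt{13Ht}.
\end{equation}
Let $\Prob_v$ be the law with density $W_v$ with respect to $\Prob$. We show that $\Prob_v(v\text{ is not good})\le Ce^{-cm}$.

Under $\Prob_v$, the $z_i^v$ are independent and their density is multiplied by $(1+f)/(1+\bar f)$. The matrix $\Pi_vA_N^0$ is independent of them and keeps its law. The mean of $|L_v|$ is still at most $2Ht$, and $\Prob_v(W_v<e^{-m})\le e^{-m}$. So we may assume $|L_v|\le12Ht$ and $W_v\ge e^{-m}$.

Given $z^v$, draw a set $T$ by including each $i$ independently with probability $f(z_i^v)/(1+f(z_i^v))$. Under the joint law, $\Sigma_v(T)$ is a sum of independent variables in $[0,H]$, with mean $(\mu_H+o(1))t$. By Bernstein's inequality, it lies in $[t_0,t_0+2\zeta t]$ with probability at least $1-2e^{-ct}$. Hence, except for a set of $z^v$ of probability $4e^{-ct}$, it does so with conditional probability at least $1/2$. A given $T\subset L_v$ has conditional probability $e^{-\Sigma_v(T)}/(W_v(1+\bar f)^{n_1})$. The number of sets with $\Sigma_v(T)\in[t_0,t_0+2\zeta t]$ is therefore at least
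\[
\tfrac12W_v(1+\bar f)^{n_1}e^{t_0}\ge W_ve^{(2-4\alpha)t}.
\]

From each of these sets, delete elements until $t_0\le\Sigma_v(T)\le t_0+H$. At most $2\zeta Ht$ elements are deleted, and at least $t/(2H)$ remain. Among the resulting sets, keep a maximal family with mutual symmetric differences of size at least $\zeta t$. Every original set is within Hamming distance $3\zeta Ht$ of a kept set. A Hamming ball of this radius contains at most $(4e/\zeta)^{3\zeta Ht}\le e^{\alpha t}$ subsets of $L_v$. So the number of kept sets is at least
\[
W_ve^{(2-5\alpha)t}\ge W_ve^{(1+22\alpha)m\Lambda}.
\]

We apply Lemma~\ref{lem:hit}, conditionally on $z^v$, to the vectors $s^{v,T}/\sqrt{12Ht}$, with the common target $y/\sqrt{12Ht}$ and with $\varepsilon=\sigma$. The matrix is $\Pi_vA_N^0$, completed by an independent Gaussian component along $v$. We have $\sigma^{-(1+\alpha)m}\le e^{(1+2\alpha)m\Lambda}$. Hence, except with probability $Ce^{-cm}$, at least $W_ve^{20\alpha m\Lambda}$ kept sets satisfy
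\[
\|\Pi_v(y-A^0s^{v,T})\|_2\le\sigma\sqrt{12Ht}.
\]
Moreover, by \eqref{net} and $m\ge\ell^3$,
\[
|v^\top(y-A^0s^{v,T})|=\tau|t_0-\Sigma_v(T)|/\sqrt m\le H\tau/\sqrt m\le\sigma\sqrt t.
\]
Thus $v$ is good.

We return to $\Prob$. The directions that are not good contribute at most $Ce^{-cm}$ to $\E W$. By Markov's inequality and \eqref{weight}, except with probability $Ce^{-cm/\ell^2}$, the good directions contribute at least $\frac12e^{-m/\sqrt\ell}$ to $W$. We then choose, as a function of $A^0$, a set $I$ of pairs $(v,T)$ with $v$ good and $T\in\mathcal T_v$, such that
\[
|I|\ge\tfrac12e^{-m/\sqrt\ell}\,|\V|\,e^{20\alpha m\Lambda}\ge e^{(1+18\alpha)m\Lambda}.
\]
By \eqref{disjoint} and \eqref{good}, any two distinct pairs in $I$ have $|T\triangle T'|\ge\zeta t$.

\medskip\noindent\emph{Step 4: candidates that fit the data accurately.}
Let $\chi=\sigma\tau\ell^{-3}$. For $a=(v,T)\in I$, define
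\[
u=\sigma\sqrt m\,v,\qquad\bar g=(A^0)^\top u,\qquad J=\{i:|\bar g_i|>1/2\},\qquad\bar x=(1-\chi)s^{v,T}+s^J,
\]
where $s^J$ equals $\si(\bar g_i)$ on $J$ and zero elsewhere. On $N$ we have $\bar g_i=\sigma\tau z_i^v$, so $J\cap T=\emptyset$. By \eqref{large}, $|J|\le64\sigma^2m$.

Let $\bar x^N$ be $\bar x$ with the entries outside $N$ set to zero. The error $\varrho:=y-\lambda u-A\bar x$ can be written as $\varrho=\sigma\sqrt{13Ht}\,(\omega_a-A^1s_a)$, where
\[
s_a=\frac{\bar x^N}{\sqrt{13Ht}},\qquad\omega_a=\frac{y-\lambda u-A^0\bar x+(1-\sqrt{1-\sigma^2})A^0\bar x^N}{\sigma\sqrt{13Ht}}.
\]
Both vectors depend only on $A^0$. The $s_a$ lie in the unit ball and have mutual distances at least $c$, since $|J|=o(t)$. By \eqref{up}, we have $\|A^0s^J\|_2\le C\sigma\sqrt m$, while $\|A^0s^{v,T}\|_2$ and $\|A^0\bar x^N\|_2$ are at most $C\ell\sqrt t$. Together with \eqref{good} and $\lambda\le1$, this gives $\|\omega_a\|_2\le C$.

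We apply Lemma~\ref{lem:hit} to $A^1$, conditionally on $A^0$, with $v_a=v$ and $\varepsilon=\tau\ell^{-5}$. Again $\varepsilon^{-(1+\alpha)m}\le e^{(1+2\alpha)m\Lambda}$. Except with probability $Ce^{-cm}$, at least $e^{16\alpha m\Lambda}\ge e^m$ pairs satisfy
\begin{equation}\label{fine}
\|M_v\varrho\|_2\le\sigma\sqrt{13Ht}\,(\varepsilon+\varepsilon^2/\tau)\le C\sigma\tau\ell^{-5}\sqrt t.
\end{equation}

\medskip\noindent\emph{Step 5: from candidates to local minimizers.}
Fix a pair that satisfies \eqref{fine}. From \eqref{up} for $A^0$ and $A^1$,
\begin{equation}\label{pert}
\|(A-A^0)h\|_2\le2\sigma(2\|h\|_2+\nu\|h\|_1)\qquad\text{for all }h.
\end{equation}
By duality, and since $\|M_vp\|_2\le\|p\|_2/\tau$, we get $\sqrt m\,\|(A_T-A_T^0)^\top M_vp\|_1\le Ct\ell^{-3/2}\|p\|_2$. So \eqref{cond} holds for $A_T$ with $t/(2\ell)$ in place of $t/\ell$.

Now $\|A_T^\top M_vp\|_1$ is the support function of the convex set $M_vA_T[-1,1]^T$. This set therefore contains the Euclidean ball of radius $t/(2\ell\sqrt m)$. By \eqref{fine}, there is $h^0$ supported on $T$ with
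\[
Ah^0=\varrho,\qquad\|h^0\|_\infty\le C\sigma\tau\ell^{-4}\le\chi.
\]
The point $x^0=\bar x+h^0$ lies in the box and has support $T\cup J$. It satisfies $y-Ax^0=\lambda u$, and $|x_i^0|\ge1-2\chi$ on $T$.

We check the conditions of Lemma~\ref{lem:trap} with $\gamma=\sigma\tau/(2H)$.
\begin{itemize}
\item[C1.] Outside $T\cup J$, we have $|\bar g_i|\le1/2$. On $T\cup J$, we have $\si(x_i^0)\bar g_i\ge2\gamma$ and $w(|x_i^0|)\le\kappa+2b\chi\le\gamma$.
\item[C2.] The sum is at most $12Ht\cdot H\sigma\tau\cdot2\chi\le C\gamma^2m/\ell^2=o(\gamma^2/\nu^2)$.
\item[C3.] We have $(A^\top u-\bar g)^\top h=u^\top(A-A^0)h$. The condition follows from \eqref{pert}, because $\sigma\nu\|u\|_2=C\sigma^2\sqrt\ell=o(\gamma)$.
\end{itemize}
We obtain a local minimizer $x$ with
\[
\|x-s^{v,T}\|_1\le\gamma/\nu^2+2\chi|T|+|J|=o(t).
\]
Distinct pairs thus give minimizers at $\ell_1$-distance at least $\zeta t/2\ge m$. Each minimizer has at least $t/(4H)$ entries of magnitude at least $1/2$. Since $k\le m=o(t)$, it satisfies $\|x-\xtrue\|_2^2\ge m$, and by \eqref{level} it is not global.
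\end{proof}

\begin{remark}\label{rem:kappa}
A residual slope $\kappa>0$ brings back some shrinkage, and it can remove the spurious minima earlier. By \eqref{identity}, every stationary point has $\|x\|_1\le Ck/\kappa$. Proposition~\ref{prop1} then gives uniqueness, with high probability, as soon as $m\ge Ck\ell/\kappa$. Together with the two theorems, this locates the transition at $\min\{\ms,k/\kappa\}$ up to powers of $\ell$, within the range $m\ge\max\{k,\ell^3\}$.
\end{remark}

\subsection{Binary case}\label{sec:ta4}
The signals with entries in $\{0,\pm1\}$ are those for which \cite{cer25} removes the irrepresentable condition in the absence of noise. For these signals and small noise, the unique stationary point also selects the right variables.

\begin{corollary}\label{cor1}
Consider MCPS$^2$ with $0<\lambda\le1-1/K$, $\xtrue\in\{0,\pm1\}^n$, $n/k\ge C$, and $\|\eta\|_2\le c\lambda$. If $m\ge(1+\delta)\ms$, then, with probability at least $1-Ce^{-cm}$, there is a unique stationary point $\xg$, and $\si(\xg)=\si(\xtrue)$. If $\eta=0$, then $\xg=\xtrue$.
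\end{corollary}
\begin{proof}
Uniqueness is Theorem~\ref{theo1}. Here $b=1$ and $\xtrue\in\partial\Phi(\xtrue)$. With $h=\xg-\xtrue$, the monotonicity of $\partial\Phi$ gives $\|Ah\|_2^2\le\lambda\|h\|_2^2+\eta^\top Ah$. By \eqref{sparse}, both $\|Ah\|_2$ and $\|h\|_2$ are at most $C\|\eta\|_2$. By \eqref{up}, $\|g\|_\infty\le C\|\eta\|_2/\lambda$. For small $c$, both $\|h\|_\infty$ and $\|g\|_\infty$ are below $1/2$. Thus the signs on $S$ are correct. A non-zero entry outside $S$ would require $|g_i|=1-|h_i|>1/2$, which is impossible.
\end{proof}

\subsection{Discussion}
The theorems allow $k/n$ to be a small fixed constant while $n\to\infty$. For noise-free binary signals $Y^2=k$, and solving $m=\ms$ for $k$ gives the phase boundary
\[
\frac kn=\Big(\frac\pi{32}+o(1)\Big)\Big(\frac mn\Big)^3\log^4\frac nm\qquad\text{as }\frac mn\to0.
\]
In this proportional regime, Corollary~\ref{cor1} gives exact variable selection, without spurious stationary points, from a small constant fraction of $n$ measurements. By comparison, the standard unconstrained Lasso needs about $2k\log(n-k)$ measurements to recover the signed support under Gaussian noise \cite{wai09}, which is eventually more than $n$.

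The constant in \eqref{mstar} is asymptotic in $n/k$. Our proofs neglect terms of order $\log\ell$ against $\ell$, so the formula should not be read as a numerical prediction for small problems.

\section{Consequences for algorithms}\label{sec:alg}
Consider any method whose iterates stay in the box and whose limit points are stationary. This is the usual guarantee for local methods; for the alternating direction method of multipliers (ADMM), see \cite{hon16}. On the event of Theorem~\ref{theo1}, compactness implies that such a method converges to the global minimizer from every initial point. No restart and no initial estimate are needed.

In the range of Theorem~\ref{theo2}, this fails for every method that leaves local minimizers fixed. An example is the ADMM iteration of \cite{cer25}. Substitution shows that each stationary point $x$, with splitting variable $x$ and dual variable $\lambda(g+x)$, is a fixed point of that iteration.

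Theorem~\ref{theo2} does not imply that the global minimizer is hard to compute. Suppose that $m\ge Ck\ell$ and that \eqref{up}--\eqref{low} hold. By \eqref{level} and Proposition~\ref{prop1}, $\xg$ is the only stationary point with $\fun(x)\le c_1\lambda m/(2K\ell)$. A method as above that does not increase $\fun$ converges to $\xg$ if it starts below this level. Hence $\ms$ is the number of measurements at which the choice of the initial point stops mattering.

\section{Conclusions}\label{sec:con}
For Gaussian measurements, large $n/k$, and Assumptions~\ref{ass:pen} and~\ref{ass:sig}, we have determined the number of measurements at which MCPS$^2$ passes from exponentially many spurious local minimizers to a single stationary point. It is of order $k^{1/3}n^{2/3}/\log^{4/3}(n/k)$. Its constant is explicit, and it depends neither on the regularization weight nor on the shape of an admissible penalty whose slope vanishes at the edge of the box. Two questions remain open: the threshold for correlated measurements, and whether a randomly initialized descent method avoids the spurious minimizers below the threshold.

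\begin{thebibliography}{99}

\bibitem{tib96}
R.~Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. Roy. Stat. Soc. Series B}, vol.~58, pp.~267--288, 1996.

\bibitem{zha06}
P.~Zhao and B.~Yu, ``On model selection consistency of Lasso,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~2541--2563, 2006.

\bibitem{wai09}
M.~J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~2183--2202, 2009.

\bibitem{fan01}
J.~Fan and R.~Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol.~96, pp.~1348--1360, 2001.

\bibitem{zha10}
C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol.~38, pp.~894--942, 2010.

\bibitem{zz12}
C.-H. Zhang and T.~Zhang, ``A general theory of concave regularization for high-dimensional sparse estimation problems,'' \emph{Statist. Sci.}, vol.~27, pp.~576--593, 2012.

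\bibitem{ols17}
C.~Olsson, M.~Carlsson, F.~Andersson, and V.~Larsson, ``Non-convex rank/sparsity regularization and local minima,'' arXiv:1703.07171, 2017.

\bibitem{loh15}
P.-L. Loh and M.~J. Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol.~16, pp.~559--616, 2015.

\bibitem{loh17}
P.-L. Loh and M.~J. Wainwright, ``Support recovery without incoherence: A case for nonconvex regularization,'' \emph{Ann. Statist.}, vol.~45, pp.~2455--2482, 2017.

\bibitem{fan14}
J.~Fan, L.~Xue, and H.~Zou, ``Strong oracle optimality of folded concave penalized estimation,'' \emph{Ann. Statist.}, vol.~42, pp.~819--849, 2014.

\bibitem{fen19}
L.~Feng and C.-H. Zhang, ``Sorted concave penalized regression,'' \emph{Ann. Statist.}, vol.~47, pp.~3069--3098, 2019.

\bibitem{sak21}
A.~Sakata and T.~Obuchi, ``Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control,'' arXiv:1902.07436, 2019.

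\bibitem{cer25}
V.~Cerone, S.~M. Fosson, D.~Regruto, and A.~Salam, ``Sparse learning with concave regularization: relaxation of the irrepresentable condition,'' arXiv:2502.10853, 2025.

\bibitem{fyo14}
Y.~V. Fyodorov and P.~Le~Doussal, ``Topology trivialization and large deviations for the minimum in the simplest random optimization,'' \emph{J. Stat. Phys.}, vol.~154, pp.~466--490, 2014.

\bibitem{mon26}
A.~Montanari and B.~Saeed, ``Topological trivialization in non-convex empirical risk minimization,'' arXiv:2602.14969, 2026.

\bibitem{fri90}
A.~M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol.~81, pp.~171--175, 1990.

\bibitem{ach08}
D.~Achlioptas and A.~Coja-Oghlan, ``Algorithmic barriers from phase transitions,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci. (FOCS)}, 2008, pp.~793--802.

\bibitem{fou13}
S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. New York: Springer, 2013.

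\bibitem{mau91}
B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, vol.~1, pp.~188--197, 1991.

\bibitem{tal95}
M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, pp.~73--205, 1995.

\bibitem{eld20}
R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, pp.~737--755, 2020.

\bibitem{hon16}
M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol.~26, pp.~337--364, 2016.

\end{thebibliography}
\end{document}
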